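\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{The Tracking Cost of Accelerated Learning in\\ Composite Adaptive Control under a Gradient Budget}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite adaptive law uses one parameter estimate both to cancel the uncertainty in a tracking error system and to minimise a learning loss. This paper determines how much tracking performance must be given up to accelerate the second task. The setting is noise-free, the regressor is bounded, and the loss is fixed, smooth and convex. Its gradient can be evaluated once per unit time, and guarantees must hold in every dimension. When $\sqrt{\gamma}$ is nondecreasing and Lipschitz, a learning rate of order $1/\gamma(t)$ acts like a dead time of order $\sqrt{\gamma(t)}$. For each regressor signal, specified up to an isometric embedding, the optimal worst-case prediction error energy is determined by the largest energy that the regressor delivers along a previously unexcited direction within a window of that length. An explicit law and a lower bound for all randomised laws agree, up to the constant in the rate and arbitrarily small relative and additive errors. Over all bounded regressors, the rate $t^{-b}$ with $0<b\leq2$ costs a tracking error energy of order $T^{b/2}$ by time $T$. If one only counts the periods in which the loss exceeds its minimum by $\varepsilon$, a speed-up by a factor $\Lambda\lesssim\varepsilon^{-1/2}$ over the count $1/\varepsilon$ costs an energy of order $\Lambda$. A uniform bound on the tracking error energy therefore rules out acceleration in the worst case.
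\end{abstract}

\section{Introduction} \label{Sec:Intro}
Continuous-time models of accelerated optimisation \cite{Su2016,Suh2022} have encouraged the use of momentum in adaptive control. High-order tuners remain stable for time-varying regressors \cite{Morse1992,Gaudio2021,Boffi2021}. They attain accelerated rates for constant regressors \cite{Gaudio2021b}, and they can exploit recorded data \cite{Le2022} in the manner of composite adaptation and concurrent learning \cite{Slotine1989,Chowdhary2010}. Cho and Shin \cite{Cho2023} gave a passivity-based construction of optimisers with a freely prescribed rate $1/\gamma(t)$ and connected these optimisers to the tracking error dynamics. Their objective is a learning loss plus the derivative of the tracking Lyapunov function. One dissipation inequality then contains both the tracking error energy and the prescribed rate. However, this objective is sign-indefinite, the interconnection uses the unmeasured parameter error, and access to the gradient is unlimited. It remains open which rates an implementable law can guarantee for the learning loss itself, and at what cost in tracking.

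Existing lower bounds address other questions. A continuous-time rate is meaningful only after the time scale has been fixed, for instance by a normalisation \cite{Muehlebach2020}, by numerical stability \cite{Ushiyama2022}, or by counting gradient evaluations \cite{Nemirovski1983,Nesterov2004}. The resulting limits concern an optimiser that has no plant attached to it. The limits on adaptive control in \cite{Raginsky2010} arise from noise. Online optimisation with long-term constraints \cite{Mahdavi2012} also balances an online cost against a fixed convex function, but there the online losses need not share a minimiser. We know of no earlier lower bound for the joint guarantee on tracking and learning.

We fix the time scale by allowing one gradient of the learning loss per unit time, and we determine the trade-off for bounded regressors, fixed smooth convex losses, noise-free measurements and unrestricted dimension. An estimate that must keep the loss small cannot follow a newly excited direction until it has explored the loss along that direction. At accuracy $1/\gamma$, this takes a time of order $\sqrt{\gamma}$. Theorems \ref{Thm:upper} and \ref{Thm:lower} turn this observation into matching bounds for every regressor signal, specified up to an isometric embedding. For example, over the regressors with $\|\Phi\|\leq1$ and $\|\dot{\Phi}(t)\|\leq(1+t)^{-a}$, the rate $\mathcal{O}(1/t^{2})$ is compatible with uniformly bounded tracking error energy if and only if $a\geq3/2$. Theorem \ref{Thm:count} gives the trade-off, up to constants, when the loss may be large at arbitrary times and only the number of such periods matters. Theorem \ref{Thm:single} shows that in infinite dimension no law guarantees both finite tracking error energy and any prescribed rate, even with constants that depend on the instance.

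\section{Preliminaries} \label{Sec:Prelim}
This section sets up the model and proves two lemmas, one for the upper bounds and one for the lower bounds. Vector norms are Euclidean, matrix norms are spectral, and $\|\cdot\|_{T}$ is the $L^{2}$ norm on $[0,T]$.

\subsection{Convex Optimisation}
Let $L:\R^{n}\to\R$ be convex with a $\beta$-Lipschitz gradient. Let $\theta_{*}$ be a minimiser, not necessarily unique, and write $\tilde{L}\triangleq L-L(\theta_{*})$. Nesterov's method, started from $\xi_{-1}=\xi_{0}$, is
\begin{equation} \label{Eq:Nesterov}
\hat{\xi}_{k}=\xi_{k-1}+\frac{k-2}{k+1}\left(\xi_{k-1}-\xi_{k-2}\right),\qquad \xi_{k}=\hat{\xi}_{k}-\frac{1}{\beta}\nabla L(\hat{\xi}_{k}),\qquad k\geq1
\end{equation}
The usual Lyapunov function measures distance at an auxiliary point. We need a dissipation inequality in which distance and loss are measured at the same point. It follows by combining two standard estimates \cite{Beck2009,Chambolle2015}.

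\begin{lem}[Dissipation at the Last Iterate] \label{Lem:diss}
For every $K\geq1$ and every minimiser $\theta_{*}$,
\begin{equation} \label{Eq:diss}
\|\xi_{K}-\theta_{*}\|^{2}+\frac{K^{2}}{4\beta}\tilde{L}(\xi_{K})\leq\|\xi_{0}-\theta_{*}\|^{2}
\end{equation}
\end{lem}

\begin{proof}
Take $\beta=1$ and $\theta_{*}=0$. Smoothness and convexity give, for every $u$,
\begin{equation} \label{Eq:step}
\tilde{L}(\xi_{k})+\tfrac12\|\xi_{k}-u\|^{2}\leq\tilde{L}(u)+\tfrac12\|\hat{\xi}_{k}-u\|^{2}
\end{equation}
The choice $u=\xi_{k-1}$ shows that $E_{k}\triangleq\tilde{L}(\xi_{k})+\frac12\|\xi_{k}-\xi_{k-1}\|^{2}$ is nonincreasing. Put $c_{k}=(k+1)/2$ and $z_{k}=c_{k}\xi_{k}-(c_{k}-1)\xi_{k-1}$. The choice $u=(1-1/c_{k})\xi_{k-1}$ and convexity give
\[
2c_{k}^{2}\tilde{L}(\xi_{k})+\|z_{k}\|^{2}\leq2c_{k}(c_{k}-1)\tilde{L}(\xi_{k-1})+\|z_{k-1}\|^{2}
\]
Since $c_{1}=1$, $z_{0}=\xi_{0}$ and $c_{k}(c_{k}-1)\leq c_{k-1}^{2}$, the left side is at most $\|\xi_{0}\|^{2}$. Substitute the identity
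\[
\|z_{k}\|^{2}=c_{k}\|\xi_{k}\|^{2}-(c_{k}-1)\|\xi_{k-1}\|^{2}+c_{k}(c_{k}-1)\|\xi_{k}-\xi_{k-1}\|^{2}
\]
and multiply by $2k$ to obtain
\[
k(k+1)\|\xi_{k}\|^{2}-(k-1)k\|\xi_{k-1}\|^{2}+k(k^{2}-1)E_{k}+2k(k+1)\tilde{L}(\xi_{k})\leq2k\|\xi_{0}\|^{2}
\]
Sum over $1\leq k\leq K$. Use $E_{k}\geq E_{K}\geq\tilde{L}(\xi_{K})$, and keep the last term on the left only for $k=K$. Division by $K(K+1)$ gives Eq. \eqref{Eq:diss} with the larger coefficient $(K-1)(K+2)/4+2$.
\end{proof}

\subsection{Composite Adaptation under a Gradient Budget}
As in \cite{Cho2023}, the tracking error obeys
\begin{equation} \label{Eq:e_dot}
\dot{e}(t)=A_{m}e(t)+B_{p}d(t),\qquad d(t)\triangleq\Phi(t)\left(\theta(t)-\theta_{*}\right),\qquad e(0)=0
\end{equation}
Here $A_{m}$ is Hurwitz, $B_{p}$ has full column rank $q$, and $d$ is the prediction error. We write $e=\mathcal{H}[d]$ and denote the $L^{2}$ gain of $\mathcal{H}$ by $g$. The matrices $A_{m},B_{p}$ and the numbers $\beta,R>0$ are fixed throughout. Regressors and estimates are piecewise continuous and right-continuous.

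\begin{defn}[Instance]
An instance consists of a dimension $n$, a regressor $\Phi:[0,\infty)\to\R^{q\times n}$ with $\|\Phi(t)\|\leq1$, a convex loss $L$ with a $\beta$-Lipschitz gradient, a true parameter $\theta_{*}$ that minimises $L$, and an initial estimate $\theta_{0}$ with $\|\theta_{0}-\theta_{*}\|\leq R$.
\end{defn}

\begin{defn}[Law]
A law is given $n$ and $\theta_{0}$. It observes $\Phi(t)$ and $Y(t)\triangleq\Phi(t)\theta_{*}$ continuously. At each integer time $k\geq0$, it obtains $L$ and $\nabla L$ at one point of its choice. The query points and the estimate $\theta(t)$ are measurable functions of the observations so far and of a random seed. No other restriction is placed on computation or memory.
\end{defn}

Since $\theta$ is known, Eq. \eqref{Eq:e_dot} shows that the past of $Y$ and the past of $e$ determine each other. For a law and a class of instances, $J_{d}(T)$ and $J_{e}(T)$ denote the suprema of $\E\|d\|_{T}^{2}$ and $\E\|e\|_{T}^{2}$ over the class. Always $J_{e}\leq g^{2}J_{d}$. By translating and scaling, we may take $\theta_{0}=0$ and $R=\beta=1$ in proofs.

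\subsection{Innovation Energy of a Regressor}
The directions that have not been excited before time $s$ form the subspace
\[
\mathcal{N}_{s}\triangleq\left\{v\in\R^{n}:\Phi(r)v=0\text{ for all }0\leq r<s\right\}
\]
which equals $\R^{n}$ for $s\leq0$. The affine set $\mathcal{S}_{s}\triangleq\theta_{*}+\mathcal{N}_{s}$ consists of the parameters consistent with the measurements. It is known to the law at time $s$.

\begin{defn}[Innovation Energy]
A delay profile is a nondecreasing, $\frac12$-Lipschitz function $\tau:[0,\infty)\to[2,\infty)$. The innovation energy of $\Phi$ over a window, and its largest value over windows of length $\tau$, are
\begin{equation} \label{Eq:innov}
\mathcal{I}(s,t)\triangleq\max_{v\in\mathcal{N}_{s},\,\|v\|\leq1}\|\Phi v\|_{t}^{2},\qquad\mathcal{I}_{\tau}(T)\triangleq\sup_{0\leq t\leq T}\mathcal{I}\left(t-\tau(t),t\right)
\end{equation}
\end{defn}

The function $\mathcal{I}(s,t)$ increases with the window $[s,t]$ and is at most $t-s$. Hence $\mathcal{I}_{\tau}(T)\leq\tau(T)$. A \emph{copy} of $\Phi$ is a regressor $\Phi(\cdot)U^{T}$, where $U\in\R^{n'\times n}$ and $U^{T}U=I$. All copies have the same innovation energy.

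This quantity is an unavoidable cost of dead time. Suppose that $L=0$ and that up to time $t$ a law sees only measurements taken before time $s$. It cannot distinguish $\theta_{*}=\theta_{0}\pm Rv$ for a unit vector $v\in\mathcal{N}_{s}$, so $\E\|d\|_{t}^{2}\geq R^{2}\|\Phi v\|_{t}^{2}$ for one of the signs. The supremum over windows has the form of Arveson's distance formula \cite{Arveson1975}, although we do not use that formula.

\subsection{Chains of Random Rotations}
The lower bounds use a chain quadratic \cite{Nesterov2004} whose links are hidden by random rotations. Random embeddings are a standard tool against randomised algorithms \cite{Woodworth2016}, as is answering a query with extra information \cite{Chewi2023}. Here the law may study the loss for a long time before the relevant direction appears, so we use many parallel chains.

Let $K\geq1$ and $0<\alpha\leq1$. Let $Q_{0}=I_{D}$, let $Q_{1},\ldots,Q_{K}$ be independent Haar-distributed orthogonal $D\times D$ matrices, and let $v$ be an independent uniform unit vector in $\R^{D}$. For $y=(y_{0},\ldots,y_{K})\in(\R^{D})^{K+1}$, put $u_{i}=Q_{i}^{T}y_{i}$ and define
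\begin{equation} \label{Eq:chain}
F(y)\triangleq\|\alpha u_{0}-u_{1}\|^{2}+\sum_{i=2}^{K}\|u_{i-1}-u_{i}\|^{2},\qquad y_{*}\triangleq(v,\alpha Q_{1}v,\ldots,\alpha Q_{K}v)
\end{equation}
Then $F$ does not depend on $v$, its Hessian lies between $0$ and $8I$, $F(y_{*})=0$, and $\|y_{*}\|^{2}=1+K\alpha^{2}$.

\begin{lem}[Hidden End of the Chain] \label{Lem:chain}
An algorithm with an independent seed evaluates $(F,\nabla F)$ adaptively at no more than $N$ points. It is told $v$ after a prescribed number of evaluations, and it makes at most $K-1$ evaluations afterwards. If $m\triangleq(K+1)N<D$, then every output $x\in\R^{D}$ with $\|x\|\leq1$ satisfies
\begin{equation} \label{Eq:hidden}
\E\langle x,Q_{K}v\rangle^{2}\leq\frac{m+1}{D-m}
\end{equation}
\end{lem}

\begin{proof}
We disclose more than is requested. We maintain a subspace $V\subset\R^{D}$, initially $\{0\}$, and an index $k$. The index is $-1$ until $v$ is told, at which moment it becomes $0$. Put $V_{i}=V+\R v$ for $i\leq k$ and $V_{i}=V$ for $i>k$. For $i\geq1$, the information disclosed about $Q_{i}$ will be exactly its restriction to $V_{i}$.

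Given a query $y$, do the following for $i=0,\ldots,K$ in turn. If $y_{i}\notin Q_{i}V_{i}$, let $\hat{y}$ be its normalised component orthogonal to $Q_{i}V_{i}$. Disclose $w=Q_{i}^{T}\hat{y}$ and all the vectors $Q_{l}w$, and add $w$ to $V$. After this loop, each $u_{i}$ is known and lies in $V_{i}$. If $v$ has been told, also disclose $Q_{k+1}v$ and increase $k$ by one. The value $F(y)$ depends only on the $u_{i}$, and the gradient depends only on the vectors $Q_{l}u_{i}$ with $|l-i|\leq1$. All of these are now known.

Each disclosure is the product of some $Q_{l}$ or $Q_{l}^{T}$ with a known vector. By induction and the invariance of Haar measure, $Q_{1},\ldots,Q_{K}$ remain independent conditionally on the history, and each is uniform among the orthogonal matrices consistent with the disclosures.

There are at most $m$ vectors $w$, and they form an orthonormal basis of $V$. We bound $\E\langle w,v\rangle^{2}$ in three cases. If $w$ is created before $v$ is told, it is independent of $v$, which gives $1/D$. If it is created later with $i\leq k$, then $w\perp v$. If it is created later with $i>k$, it is conditionally uniform on the unit sphere of $V^{\perp}$, which gives at most $1/(D-m)$. The projection $\Pi$ onto the final $V$ therefore satisfies $\E\|\Pi v\|^{2}\leq m/(D-m)$.

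At the end $k\leq K-1$, so $Q_{K}$ is known only on $V$. Conditionally on the history, $Q_{K}(v-\Pi v)$ is uniform on a centred sphere of radius at most one, in a space of dimension at least $D-m$. Thus $\E\langle x,Q_{K}v\rangle^{2}\leq\E\|\Pi v\|^{2}+1/(D-m)$.
\end{proof}

We apply the lemma through the following inequality. Let $\mathbb{B}$ be the unit ball. Suppose that $y$ is a block of coordinates of $\theta$ and that $10L(\theta)\geq F(y)+\dist(\theta,\mathbb{B})^{2}$. Put $\bar{y}_{K}=y_{K}/\max\{1,\|\theta\|\}$, so that $\|\bar{y}_{K}\|\leq1$ and $\|y_{K}-\bar{y}_{K}\|\leq\dist(\theta,\mathbb{B})$. The $K$ differences in Eq. \eqref{Eq:chain} sum to $\alpha y_{0}-Q_{K}^{T}y_{K}$. The Cauchy--Schwarz inequality gives
\begin{equation} \label{Eq:key}
\alpha\left|\langle y_{0},v\rangle\right|\leq\sqrt{10(K+1)L(\theta)}+|\zeta(\theta)|,\qquad\zeta(\theta)\triangleq\langle\bar{y}_{K},Q_{K}v\rangle
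\end{equation}

\section{Tracking Cost of a Prescribed Learning Rate} \label{Sec:Main}
\subsection{Generic Method}
We write the prescribed rate as $\gamma=\tau^{2}$, where $\tau$ is a delay profile. The method combines Nesterov's iteration with projection onto the consistent set \cite{Goodwin1984}. It runs several estimates in rotation, a device used for delayed prediction in \cite{Weinberger2002}. At any time one estimate is being updated, and the average of the others is applied to the plant.

Fix an integer $M$ with $2\leq M\leq\tau(0)$. Set $t_{j}=0$ for $j\leq0$ and $x_{j}=\theta_{0}$ for $j<0$. For $j\geq0$, put
\[
K_{j}=\lfloor\tau(t_{j})/M\rfloor,\qquad t_{j+1}=t_{j}+K_{j}
\]
At time $t_{j}$, let $z_{j}$ be the orthogonal projection of $x_{j-M}$ onto $\mathcal{S}_{t_{j}}$. Starting from $z_{j}$, perform $K_{j}$ steps of Eq. \eqref{Eq:Nesterov} for the restriction of $L$ to $\mathcal{S}_{t_{j}}$, and call the result $x_{j}$. This uses the queries at times $t_{j},\ldots,t_{j+1}-1$, with each gradient projected onto $\mathcal{N}_{t_{j}}$. Meanwhile, apply
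\begin{equation} \label{Eq:law}
\theta(t)=\frac{1}{M-1}\sum_{i=j-M+1}^{j-1}x_{i},\qquad t_{j}\leq t<t_{j+1}
\end{equation}
The law needs neither $R$ nor any advance knowledge of the regressor.

\begin{thm}[Upper Bound] \label{Thm:upper}
Let $\tau$ be a delay profile and $2\leq M\leq\tau(0)$. On every instance, the law in Eq. \eqref{Eq:law} satisfies $\|\theta(t)-\theta_{*}\|\leq R$ and $e(t)\to0$. Moreover, for all $t,T\geq0$,
\begin{align}
\tilde{L}(\theta(t))&\leq\frac{3\tau(0)^{2}\tilde{L}(\theta_{0})+44M^{2}\beta R^{2}}{\tau(t)^{2}} \label{Eq:rate}\\
\|d\|_{T}^{2}&\leq\frac{M}{M-1}R^{2}\,\mathcal{I}_{\tau}(T) \label{Eq:energy}
\end{align}
\end{thm}

\begin{proof}
Put $\Delta_{j}=\|x_{j-M}-z_{j}\|$. The point $\theta_{*}$ lies in $\mathcal{S}_{t_{j}}$ and minimises $L$ there. Pythagoras' theorem and Lemma \ref{Lem:diss} give
\[
\|x_{j}-\theta_{*}\|^{2}+\Delta_{j}^{2}+\frac{K_{j}^{2}}{4\beta}\tilde{L}(x_{j})\leq\|x_{j-M}-\theta_{*}\|^{2}
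\]
Hence $\|x_{j}-\theta_{*}\|\leq R$ for all $j$, and $\tilde{L}(x_{j})\leq4\beta R^{2}/K_{j}^{2}$ for $j\geq0$. Summing along each residue class modulo $M$ yields
\begin{equation} \label{Eq:sum}
\sum_{j\geq0}\left(\Delta_{j}^{2}+\frac{K_{j}^{2}}{4\beta}\tilde{L}(x_{j})\right)\leq MR^{2}
\end{equation}

The point $x_{i}$ enters $\theta(t)$ only for $t<t_{i+M}$. Since $\tau(t_{j+1})\leq(1+\frac{1}{2M})\tau(t_{j})$, such times satisfy $\tau(t)^{2}\leq\exp(1)\,\tau(t_{i})^{2}$. For $i\geq0$ we also have $\tau(t_{i})\leq2MK_{i}$, so $\tilde{L}(x_{i})\leq44M^{2}\beta R^{2}/\tau(t)^{2}$. For $i<0$ we have $\tilde{L}(x_{i})\leq3\tau(0)^{2}\tilde{L}(\theta_{0})/\tau(t)^{2}$. Convexity of $L$ proves Eq. \eqref{Eq:rate}.

Now let $i>-M$. Since $z_{i+M}\in\mathcal{S}_{t_{i+M}}\subset\mathcal{S}_{t_{i}}$ and $x_{i}\in\mathcal{S}_{t_{i}}$, we have
\begin{equation} \label{Eq:swap}
\Phi(t)(x_{i}-\theta_{*})=\Phi(t)(x_{i}-z_{i+M})\quad\text{for }t<t_{i+M},\qquad x_{i}-z_{i+M}\in\mathcal{N}_{t_{i}}
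\end{equation}
Put $t'=\min\{T,t_{i+M}\}$. The interval $[t_{i},t')$ is covered by at most $M$ grid intervals that start before $t'$, so $t'-t_{i}\leq\tau(t')$. Therefore
\[
\|\Phi(x_{i}-\theta_{*})\|_{t'}^{2}\leq\mathcal{I}(t_{i},t')\,\Delta_{i+M}^{2}\leq\mathcal{I}_{\tau}(T)\,\Delta_{i+M}^{2}
\]
Convexity of the squared norm gives $\|d\|_{T}^{2}\leq\frac{1}{M-1}\mathcal{I}_{\tau}(T)\sum_{j}\Delta_{j}^{2}$, and Eq. \eqref{Eq:sum} proves Eq. \eqref{Eq:energy}. Finally, $\Delta_{j}\to0$ and Eq. \eqref{Eq:swap} imply $d(t)\to0$. Since $A_{m}$ is Hurwitz, $e(t)\to0$.
\end{proof}

The proof uses only the realised regressor signal. It therefore also covers a bounded regressor $\Phi(x_{p}(t))$ generated by the plant state in closed loop.

\subsection{Generic Lower Bound}
The next theorem says that a law which keeps the loss small over a window behaves, along a newly excited direction, almost as if its estimate were frozen. This holds however long the law has had to prepare, and even though it starts at a minimiser of the loss.

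\begin{thm}[Lower Bound] \label{Thm:lower}
Let $\Phi$ be a regressor, $0\leq s<t$, $h\geq\max\{1,t-s\}$ and $0<\eta<1$. Consider the class of instances, of all dimensions, whose regressor is a copy of $\Phi$ and for which $\tilde{L}(\theta_{0})=0$. Suppose that a law satisfies on this class
\begin{equation} \label{Eq:hyp}
\E\tilde{L}(\theta(r))\leq\frac{\eta^{3}\beta R^{2}}{500h^{2}}\qquad\text{for all }r\in[s,t]
\end{equation}
Then, for every unit vector $v_{*}\in\mathcal{N}_{s}$ and $\phi\triangleq\Phi v_{*}$,
\begin{align}
J_{d}(t)^{1/2}&\geq R\left[\|\phi\|_{t}-\eta\left(\|\phi\|_{t}+1\right)\right] \label{Eq:low_d}\\
J_{e}(t)^{1/2}&\geq R\left[\|\mathcal{H}[\phi]\|_{t}-g\eta\left(\|\phi\|_{t}+1\right)\right] \label{Eq:low_e}
\end{align}
\end{thm}

\begin{proof}
Take $\theta_{0}=0$ and $R=\beta=1$. We construct a random instance, and expectations below include its randomness. Use Eq. \eqref{Eq:chain} with $K=\lfloor h\rfloor+2$ and $\alpha^{2}=\eta/K$. Write $\theta=(\vartheta,y)$, where $\vartheta$ lies in the orthogonal complement of $v_{*}$ in $\R^{n}$. Let $\sigma$ be an independent uniform sign, put $\delta=(1+\eta)^{-1/2}$, and define
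\begin{equation} \label{Eq:hard}
L(\theta)=\frac{\|\vartheta\|^{2}+F(y)+\dist(\theta,\mathbb{B})^{2}}{10},\qquad\theta_{*}=(0,\sigma\delta y_{*}),\qquad\Phi'(r)\theta=\Phi(r)\vartheta+\phi(r)\langle y_{0},v\rangle
\end{equation}
The loss is convex with a $1$-Lipschitz gradient, $\|\theta_{*}\|=1$, and $L(\theta_{*})=L(0)=0$. The regressor $\Phi'$ is the copy of $\Phi$ given by the isometry $\vartheta+cv_{*}\mapsto(\vartheta,cv,0,\ldots,0)$. The measured signal is $Y=\sigma\delta\phi$.

Before time $s$ we have $\phi=0$, so the observations depend on neither $v$ nor $\sigma$. From time $s$ on, $\Phi'$ and $Y$ are determined by $v$ and $\sigma$. The interval $[s,t]$ contains at most $K-1$ query times. Thus Lemma \ref{Lem:chain} applies to $\zeta(\theta(r))$ for each $r\in[s,t]$, with $N=\lfloor t\rfloor+1$ and with $\sigma$ included in the seed. Choose $D$ so large that $\E\zeta(\theta(r))^{2}\leq(\alpha\eta/100)^{2}$.

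Since $K(K+1)\leq12h^{2}$, Eqs. \eqref{Eq:key} and \eqref{Eq:hyp} give, for $r\in[s,t]$,
\[
\left(\E\langle y_{0}(r),v\rangle^{2}\right)^{1/2}\leq\eta\sqrt{\frac{120}{500}}+\frac{\eta}{100}\leq\frac{\eta}{2},\qquad\E\|\vartheta(r)\|^{2}\leq10\,\E L(\theta(r))\leq\frac{\eta^{2}}{h^{2}}
\]
Now $d+\sigma\phi=\Phi\vartheta+\phi\left(\langle y_{0},v\rangle+\sigma(1-\delta)\right)$ and $0\leq1-\delta\leq\eta/2$. Hence
\begin{equation} \label{Eq:frozen}
\left(\E\int_{s}^{t}\|d+\sigma\phi\|^{2}dr\right)^{1/2}\leq\eta\left(\|\phi\|_{t}+1\right)
\end{equation}
The triangle inequality gives Eq. \eqref{Eq:low_d}, because a supremum over instances is at least the average.

For Eq. \eqref{Eq:low_e}, we may assume that $J_{e}(t)<\infty$. On $[s,t]$,
\[
\sigma e(r)=\sigma\exp\left(A_{m}(r-s)\right)e(s)-\mathcal{H}[\phi](r)+\sigma\mathcal{H}\left[\mathbf{1}_{[s,t]}(d+\sigma\phi)\right](r)
\]
This identity and Eq. \eqref{Eq:frozen} show that $e(s)$ has a finite second moment. It is independent of $\sigma$, so the first term on the right has mean zero. Take expectations, and then apply Jensen's inequality and Eq. \eqref{Eq:frozen}.
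\end{proof}

\begin{cor}[Optimality for Every Regressor] \label{Cor:match}
Let $\Phi$ be a regressor, $\tau$ a delay profile and $0<\eta<1$. On the class of Theorem \ref{Thm:lower}, every law with $\E\tilde{L}(\theta(t))\leq\eta^{3}\beta R^{2}/(2000\,\tau(t)^{2})$ for all $t$ satisfies
\begin{equation} \label{Eq:match}
J_{d}(T)\geq R^{2}\left[(1-3\eta)\,\mathcal{I}_{\tau}(T)-\eta\right]\qquad\text{for all }T\geq0
\end{equation}
\end{cor}

\begin{proof}
For $0<t\leq T$, take $h=\tau(t)$ and $s=\max\{0,t-h\}$. On $[s,t]$ we have $\tau\geq h/2$, so Eq. \eqref{Eq:hyp} holds. Apply Eq. \eqref{Eq:low_d} and the inequality $\max\{0,(1-\eta)x-\eta\}^{2}\geq(1-3\eta)x^{2}-\eta$, valid for $x\geq0$. Then take the supremum over $v_{*}$ and $t$.
\end{proof}

Eqs. \eqref{Eq:energy} and \eqref{Eq:match} identify $R^{2}\mathcal{I}_{\tau}$ as the cost of the rate $\beta R^{2}/\tau^{2}$. The factors multiplying $\mathcal{I}_{\tau}$ tend to one as $M\to\infty$ and $\eta\to0$. The two bounds differ in the constant multiplying the rate, and the upper bound requires $\tau(0)\geq M$.

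\begin{rem}
The construction adds $\mathcal{O}(h^{3}(t+1)/\eta^{3})$ dimensions. If the law keeps $\|\theta(t)-\theta_{0}\|$ below a bound independent of the dimension, the distance term in Eq. \eqref{Eq:hard} can be dropped after increasing $D$, since Lemma \ref{Lem:chain} then applies to a fixed multiple of $y_{K}$. The hard loss becomes a quadratic $\frac12(\theta-\theta_{*})^{T}\Omega^{2}(\theta-\theta_{*})$ with a constant matrix $\Omega$.
\end{rem}

\subsection{Particular Case: Regressors with a Decaying Derivative}
For the following classes, the bounds match in order for the tracking error itself.

\begin{cor} \label{Cor:smooth}
Let $p\geq0$ be an integer, $a\geq0$ and $0<b\leq2$. Consider all instances with $\Phi\in C^{p}$ and $\|\Phi^{(p)}(t)\|\leq(1+t)^{-a}$. Call a law admissible if, for some constant $C_{0}$, it satisfies $\E\tilde{L}(\theta(t))\leq C_{0}\beta R^{2}(1+t)^{-b}$ on this class. Put
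\begin{equation} \label{Eq:nu}
\nu=\min\left\{\frac{b}{2},\ \left(p+\frac12\right)b-2a\right\}
\end{equation}
If $\nu\leq0$, some admissible law has $J_{e}(\infty)<\infty$. If $\nu>0$, some admissible law has $J_{e}(T)=\mathcal{O}(R^{2}T^{\nu})$, and every admissible law has $J_{e}(T)\geq cR^{2}T^{\nu}$ for all large $T$. Here $c>0$ depends only on $C_{0},p,a,b,A_{m},B_{p}$.
\end{cor}

\begin{proof}
Use Theorem \ref{Thm:upper} with $M=2$ and $\tau(t)=\frac32+\frac12(1+t)^{b/2}$. The law is admissible because $\tilde{L}(\theta_{0})\leq\beta R^{2}/2$. If $s>0$ and $v\in\mathcal{N}_{s}$ is a unit vector, then $\Phi v$ vanishes on $[0,s)$. Taylor's formula gives $\|\Phi(r)v\|\leq(r-s)^{p}(1+s)^{-a}$ for $r>s$. Therefore
\[
\mathcal{I}(s,t)\leq\min\left\{t-s,\ (t-s)^{2p+1}(1+s)^{-2a}\right\}
\]
For $t\geq8$ we have $t-\tau(t)\geq t/4$, and for $t\leq8$ the innovation energy is at most $8$. Thus $\mathcal{I}_{\tau}(T)=\mathcal{O}(T^{\max\{\nu,0\}})$ as $T\to\infty$, which proves both upper bounds.

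For the lower bound, fix a smooth function $\chi\neq0$ supported in $(0,1)$ with $|\chi|\leq1$ and $|\chi^{(p)}|\leq1$. Let $\mathbf{e}_{1}$ be the first unit vector of $\R^{q}$. For $1\leq h\leq T/2$, take $n=1$ and
\[
\Phi(r)=\phi(r)=\min\left\{1,h^{p}(1+T)^{-a}\right\}\chi\left(\frac{r-T+h}{h}\right)\mathbf{e}_{1}
\]
All copies of $\Phi$ belong to the class. Integration by parts in Eq. \eqref{Eq:e_dot} gives
\[
\|B_{p}\phi\|_{T}^{2}=-\int_{0}^{T}\left\langle\mathcal{H}[\phi],B_{p}\dot{\phi}+A_{m}^{T}B_{p}\phi\right\rangle dr
\]
As $h\geq1$, the ratio $\|\dot{\phi}\|_{T}/\|\phi\|_{T}$ is bounded. Hence $\|\mathcal{H}[\phi]\|_{T}\geq c_{0}\|\phi\|_{T}$ with $c_{0}>0$ independent of $h$ and $T$.

Fix $\eta\in(0,1)$ with $g\eta\leq c_{0}/2$. Take $h=c_{1}T^{b/2}$, where $0<c_{1}\leq1/2$ and $2000C_{0}c_{1}^{2}\leq\eta^{3}$. For large $T$, an admissible law satisfies Eq. \eqref{Eq:hyp} on $[T-h,T]$. Eq. \eqref{Eq:low_e} gives $J_{e}(T)^{1/2}\geq\frac12c_{0}R(\|\phi\|_{T}-1)$, and $\|\phi\|_{T}^{2}$ is of order $T^{\nu}\to\infty$.
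\end{proof}

\subsubsection{Example 1}
For regressors that are merely bounded, take $p=a=0$. The upper bound needs no continuity, since $\mathcal{I}_{\tau}(T)\leq\tau(T)$. The rate $t^{-b}$ costs a tracking error energy of order $R^{2}T^{b/2}$. For Nesterov's rate this is $R^{2}T$, the same worst-case order as with no adaptation at all.

\subsubsection{Example 2}
For $\|\dot{\Phi}(t)\|\leq(1+t)^{-a}$ and $0<b\leq2$, the rate $t^{-b}$ is compatible with uniformly bounded tracking error energy exactly when $b\leq4a/3$. The threshold for Nesterov's rate is $a=3/2$.

\subsubsection{Example 3}
If $\Phi$ has period $s_{0}$, then $\mathcal{I}(s,t)=0$ for $s\geq s_{0}$. With $M=2$ and $\tau(t)=2+t/2$, only the times $t<2s_{0}+4$ contribute to $\mathcal{I}_{\tau}$. Theorem \ref{Thm:upper} gives the rate $\mathcal{O}(\beta R^{2}/t^{2})$ together with $\|d\|_{T}^{2}\leq(4s_{0}+8)R^{2}$ for all $T$. The cost is thus caused by new directions, and not by time variation as such.

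\begin{rem}
The orders in Example 1 are also reached by a passivity-based differential equation that needs no projection. It is a high-order tuner \cite{Morse1992,Gaudio2021} with time-varying gains. It reads $\nabla L$ continuously, but with a constant gain from $\nabla L$ to $\ddot{\theta}$. Let $A_{m}^{T}P+PA_{m}=-I$, $w=\Phi^{T}B_{p}^{T}Pe$ and $\mu=2\|PB_{p}\|^{2}$, and set
\[
\dot{z}=-\frac{\tau}{\beta}\nabla L(\theta)-\frac{w}{\mu\tau},\qquad\dot{\theta}=\frac{2}{\tau}(z-\theta),\qquad z(0)=\theta(0)=\theta_{0}
\]
Define $W=\frac12\|z-\theta_{*}\|^{2}+\frac12\|z-\theta\|^{2}+\tau^{2}\tilde{L}(\theta)/\beta+e^{T}Pe/(2\mu\tau)$. Convexity and $0\leq\dot{\tau}\leq\frac12$ give, almost everywhere,
\[
\dot{W}\leq-\frac{2}{\tau}\|z-\theta\|^{2}-\frac{2}{\mu\tau}\langle w,z-\theta\rangle-\frac{\|e\|^{2}}{2\mu\tau}\leq\frac{\|w\|^{2}}{2\mu^{2}\tau}-\frac{\|e\|^{2}}{2\mu\tau}\leq-\frac{\|e\|^{2}}{4\mu\tau}
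\]
Hence $\tilde{L}(\theta(t))\leq\beta W(0)/\tau(t)^{2}$ and $\|e\|_{T}^{2}\leq4\mu W(0)\tau(T)$. The factor $\tau(T)$ arises because the tracking error enters with a gain that decays like $1/\sqrt{\gamma}$.
\end{rem}

\section{Extension to Weaker Learning Guarantees} \label{Sec:Ext}
Section \ref{Sec:Main} requires the loss to be small at prescribed times, with a constant common to all instances. This section relaxes each requirement in turn. Both results follow from placing independent chains in disjoint time windows. The definitions of an instance and of a law extend without change from $\R^{n}$ to $\ell^{2}$.

\begin{lem}[Repeated Windows] \label{Lem:windows}
Let $\theta_{0}=0$ and $R=\beta=1$. There is a constant $\kappa>0$, depending only on $A_{m}$ and $B_{p}$, with the following property. Let $[s_{j},s_{j}+h_{j})$, $j=1,2,\ldots$, be disjoint nonempty windows with integer endpoints, and let $\delta_{j}>0$ satisfy $\sum_{j}\delta_{j}^{2}\leq\frac12$. There is a random instance, finite-dimensional if the windows are finitely many, such that the following holds for every law and every $j$. With probability at least $1-2^{-j-1}$, each period $[k,k+1)$ of the $j$-th window satisfies
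\begin{equation} \label{Eq:dichotomy}
\int_{k}^{k+1}\|e\|^{2}dr\geq\frac{\delta_{j}^{2}}{16\kappa}\qquad\text{or}\qquad\sup_{k\leq r<k+1}\tilde{L}(\theta(r))\geq\left(\frac{\delta_{j}}{32h_{j}}\right)^{2}
\end{equation}
\end{lem}

\begin{proof}
For each $j$, take an independent chain $F_{j}$ from Eq. \eqref{Eq:chain}, with $K=h_{j}+1$, $\alpha^{2}=1/K$, dimension $D_{j}$ and unit vector $v^{j}$. Let $\theta=(y^{1},y^{2},\ldots)$ collect their variables, and put
\[
L(\theta)=\frac{1}{10}\Big[\sum_{j}F_{j}(y^{j})+\dist(\theta,\mathbb{B})^{2}\Big],\qquad\theta_{*}=(\delta_{1}y_{*}^{1},\delta_{2}y_{*}^{2},\ldots)
\]
Then $\nabla L$ is $1$-Lipschitz, $L(\theta_{*})=0$ and $\|\theta_{*}\|^{2}=2\sum_{j}\delta_{j}^{2}\leq1$. Let $\Phi(r)\theta=\langle y_{0}^{j},v^{j}\rangle\mathbf{e}_{1}$ in the $j$-th window, and let $\Phi=0$ outside the windows. In that window, $d=(\langle y_{0}^{j},v^{j}\rangle-\delta_{j})\mathbf{e}_{1}$.

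The weight $\chi(r)=6(r-k)(k+1-r)$ has integral one on $[k,k+1]$ and vanishes at both ends. Eq. \eqref{Eq:e_dot} gives $B_{p}\int\chi d=-\int(\dot{\chi}I+\chi A_{m})e$, with integrals over this period. Hence $\|\int\chi d\|^{2}\leq\kappa\int\|e\|^{2}$ for a constant $\kappa$ as stated. Since $10K(K+1)\leq64h_{j}^{2}$, Eq. \eqref{Eq:key} yields
\[
\delta_{j}\leq\left(\kappa\int_{k}^{k+1}\|e\|^{2}dr\right)^{1/2}+8h_{j}\sup_{k\leq r<k+1}\sqrt{L(\theta(r))}+\frac32\sqrt{K}\int_{s_{j}}^{s_{j}+h_{j}}|\zeta_{j}(\theta(r))|\,dr
\]
The window contains $K-1$ query times. Apply Lemma \ref{Lem:chain} to the $j$-th chain, with $N=s_{j}+h_{j}$ and with all other chains and their unit vectors included in the seed. By Markov's inequality, a large $D_{j}$, chosen independently of the law, makes the last term at most $\delta_{j}/2$ with probability at least $1-2^{-j-1}$. One of the other two terms is then at least $\delta_{j}/4$.
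\end{proof}

Let $N_{\varepsilon}$ be the number of periods $[k,k+1)$, $k=0,1,\ldots$, in which $\tilde{L}(\theta(t))$ exceeds $\varepsilon$ at some time. These periods may occur arbitrarily late. Without a plant, gradient descent gives $N_{\varepsilon}=\mathcal{O}(\beta R^{2}/\varepsilon)$, and Nesterov's method gives the square root of this order.

\begin{thm}[Speed-Up versus Tracking Energy] \label{Thm:count}
There are constants $c,C>0$, depending only on $A_{m}$ and $B_{p}$, such that the following holds whenever $C\leq\Lambda\leq c\sqrt{\beta R^{2}/\varepsilon}$. Over the class of all finite-dimensional instances, and among the laws with $J_{e}(\infty)\leq\Lambda R^{2}$,
\begin{equation} \label{Eq:count}
c\,\frac{\beta R^{2}}{\Lambda\varepsilon}\leq\inf_{\mathrm{laws}}\ \sup_{\mathrm{instances}}\E N_{\varepsilon}\leq C\,\frac{\beta R^{2}}{\Lambda\varepsilon}
\end{equation}
The upper bound is attained by a deterministic law that does not depend on $\varepsilon$.
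\end{thm}

\begin{proof}
Take $\theta_{0}=0$ and $R=\beta=1$. For the lower bound, put $h=\lceil256\kappa\Lambda\rceil$ and $\delta^{2}=2(32h)^{2}\varepsilon$. For $C\geq1$ and small $c$, we have $h=\mathcal{O}(\Lambda)$ and $\delta^{2}\leq\frac12$. Apply Lemma \ref{Lem:windows} with $\lfloor1/(2\delta^{2})\rfloor\geq1/(4\delta^{2})$ windows, each with $h_{j}=h$ and $\delta_{j}=\delta$. With probability at least $\frac12$, Eq. \eqref{Eq:dichotomy} holds in all of them. Every period that satisfies the second alternative is counted by $N_{\varepsilon}$. On this event,
\[
N_{\varepsilon}+\frac{16\kappa}{\delta^{2}}\int_{0}^{\infty}\|e\|^{2}dt\geq\frac{h}{4\delta^{2}}
\]
Taking expectations gives
\[
\E N_{\varepsilon}\geq\frac{h}{8\delta^{2}}-\frac{16\kappa\Lambda}{\delta^{2}}\geq\frac{h}{16\delta^{2}}=\frac{1}{2^{15}h\varepsilon}
\]

For the upper bound, put $\lambda=\Lambda/g^{2}$, which is at least $4$ for large $C$. Use Theorem \ref{Thm:upper} with $M=2$ and $\tau(t)=\min\{2+t/2,\lambda/2\}$. Then $J_{e}(\infty)\leq g^{2}\lambda=\Lambda$ and $\tilde{L}(\theta(t))\leq182/\tau(t)^{2}$. For $k\leq2\lambda$ we have $\tau(k)\geq k/4$, so at most $1+54/\sqrt{\varepsilon}$ of these periods are counted.

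A period with $k>2\lambda$ lies in a grid interval $[t_{j},t_{j+1})$ with $t_{j-1}>\lambda$. There $\theta=x_{j-1}$ and $K_{j-1}=K_{j}=K\triangleq\lfloor\lambda/4\rfloor\geq\lambda/8$. By Eq. \eqref{Eq:sum}, at most $8/(K^{2}\varepsilon)$ such intervals have $\tilde{L}(x_{j-1})>\varepsilon$. Therefore
\[
N_{\varepsilon}\leq1+\frac{54}{\sqrt{\varepsilon}}+\frac{64g^{2}}{\Lambda\varepsilon}
\]
For $1\leq\Lambda\leq\varepsilon^{-1/2}$, the first two terms together are at most $55/(\Lambda\varepsilon)$.
\end{proof}

For a fixed tracking energy budget and $\varepsilon\to0$, the order of gradient descent is therefore optimal. The last result allows all constants to depend on the instance.

\begin{thm}[A Single Instance] \label{Thm:single}
Let $\gamma(t)\to\infty$, however slowly. For every law on $\ell^{2}$ there is an instance on which, almost surely,
\[
\int_{0}^{\infty}\|e\|^{2}dt=\infty\qquad\text{or}\qquad\limsup_{t\to\infty}\gamma(t)\tilde{L}(\theta(t))=\infty
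\]
\end{thm}

\begin{proof}
Apply Lemma \ref{Lem:windows} with $h_{j}=2^{j}$ and $\delta_{j}^{2}=2^{-j-1}$. Choose $s_{j}$ so large that the windows are disjoint and $\gamma\geq16^{j}$ on $[s_{j},\infty)$. By the Borel--Cantelli lemma, almost surely Eq. \eqref{Eq:dichotomy} holds in all but finitely many windows. If its second alternative occurs in the $j$-th window, the supremum of $\gamma\tilde{L}$ there is at least $2^{j-11}$. If this happens for only finitely many $j$, each sufficiently late window contributes at least $h_{j}\delta_{j}^{2}/(16\kappa)=1/(32\kappa)$ to the tracking error energy. Fubini's theorem provides a fixed instance for which the conclusion holds for almost every seed.
\end{proof}

\begin{rem}
The lower bounds concern one estimate used for both control and learning, an exogenous regressor, and a fixed loss that is available only through queries and may have many minimisers. They apply to any numerical implementation of an accelerated composite law that fits this model. They do not cover unlimited gradient access, a known strong convexity constant, or a loss built solely from regressor data that the law has observed and stored, such as the regressor-extension example of \cite{Cho2023}. The exact projection in Eq. \eqref{Eq:law} relies on noise-free measurements.
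\end{rem}

\section{Conclusion} \label{Sec:Concls}
This paper determined how far a prescribed convergence rate for a smooth convex learning loss can be carried into noise-free composite adaptive control, when the gradient is evaluated once per unit time and the dimension is unrestricted. For each bounded regressor, specified up to an isometric embedding, the cost of the rate $1/\gamma$ in prediction error is governed by the innovation energy over windows of length of order $\sqrt{\gamma}$. A rotation of projected Nesterov iterations attains this cost without advance knowledge of the regressor. Periodic and sufficiently slowly varying regressors allow full acceleration with bounded tracking error energy. Over all bounded regressors, each factor gained over gradient descent, up to full acceleration, costs a factor of the same order in tracking error energy.

\end{document}
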